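\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setenumerate{label=(\roman*)}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\gL}{\mathrm{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spann}{span}

\title{Newton bases represent interpolation spaces\\ of kernels with regular spectral growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interpolation spaces $[\gL^2,H]_{\theta,r}$ of a reproducing kernel Hilbert space $H$ are described by eigenfunction coefficients, which are rarely accessible. We show that function values can take their place. We assume that the kernel is bounded and that its regularised Christoffel function grows regularly, uniformly at all points, with lower and upper exponents $0<\delta\le\alpha<1$. Then there is a single sequence of points whose Newton basis is equivalent to the eigenbasis in all power spaces with $\alpha<\theta<2-\alpha$ and $1\le r\le\infty$. Along this sequence, kernel interpolation has worst-case $\gL^2$-error of optimal order on these spaces, and the decay of the error characterises them. The growth condition cannot be replaced by eigenvalue asymptotics together with an embedding into $\gL^\infty$. The proof uses no geometry of the domain and yields existence only. It rests on a theorem of Kadison--Singer type that produces nested sets which are sampling at one scale and interpolating at the next.
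\end{abstract}

\section{Introduction}

Let $H$ be a reproducing kernel Hilbert space (RKHS) with kernel $k$ on a probability space $(X,\nu)$. In the analysis of kernel methods, the smoothness of a function outside $H$ is measured by the spaces
\begin{equation}\label{eq:spaces}
[\gL^2(\nu),H]_{\theta,r},
\end{equation}
see e.g.\ \cite{SZ,FS}. Bitzer and Steinwart \cite{BS}, extending the case $r=2$ from \cite{SS}, described all these spaces by the eigenfunctions of the integral operator of $k$. They also determined when the spaces embed into $\gL^\infty(\nu)$, and showed that they can then be regarded as Banach spaces of functions.

In that situation the elements of \eqref{eq:spaces} have values at points, yet their norm is expressed by integrals against eigenfunctions that are usually unknown. This leads to the following questions.
\begin{itemize}
\item Can membership in \eqref{eq:spaces}, and the norm, be read off from the values on one sequence of points? Which sequences of values occur?
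\item Can the eigenbasis be replaced by a basis made of finite combinations of the functions $k(\cdot,x)$?
\item Does interpolation with $k$ converge on the larger spaces \eqref{eq:spaces}, and does its rate determine both $\theta$ and $r$?
\end{itemize}
We answer them for bounded kernels whose regularised Christoffel function grows regularly with upper exponent $\alpha<1$ (Assumption G), and for $\theta>\alpha$. Our main result says that, for a suitable sequence of points, the representation in \cite{BS} remains true when the spectral decomposition of the integral operator is replaced by the Cholesky decomposition of the kernel matrix. It covers, for example, every continuous invariant kernel on a torus or sphere with eigenvalues $\mu_i\asymp i^{-1/\alpha}$, however these are distributed over the frequencies, and kernels of mixed smoothness.

The model for such a result is Ciesielski's description of H\"older spaces by Faber--Schauder coefficients \cite{Cie} and its extension to Besov spaces \cite{CKR}. For kernels of Sobolev spaces and quasi-uniform points, error estimates outside $H$ were proved in \cite{NWW} and inverse statements with sharp exponents in \cite{W1,W2}; see \cite{HRW} for recent results on manifolds. For Green's functions of elliptic operators, Cholesky and spectral decompositions are compared in \cite{SSO}. These works apply to explicit points, but they depend on Sobolev-type structure and on geometric quantities such as fill and separation distances.

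For general kernels, Dolbeault, Krieg and Ullrich \cite{DKU} found, for each $n$, points with worst-case $\gL^2$-error of optimal order on $H$, provided the eigenvalues decay polynomially with an exponent above one. Such bounds extend to smoother functions \cite{KSW}. Randomly pivoted Cholesky gives nested points with a logarithmic loss \cite{RPC}. These results do not control the kernel interpolant of a rougher function, and they contain no converse.

To obtain both, the points must be dense enough to determine the leading eigenfunctions, and sparse enough for arbitrary data to be fitted stably by a few times as many. Each property separately can be achieved through the solution of the Kadison--Singer problem \cite{MSS}, see \cite{NOU,RS,Bow}. Fekete points have both in certain geometric settings \cite{LO}. Theorem \ref{thm:nested} provides both, at all scales and along one sequence, on an arbitrary measure space.

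Section \ref{sec:prelim} fixes the notation and the assumptions. The results are stated in Section \ref{sec:results}, and Section \ref{sec:learning} gives a regularised variant that needs no growth condition beyond the embedding into $\gL^\infty$. Section \ref{sec:proofs} contains the proofs, and the appendix collects facts on real stable polynomials.

\section{Preliminaries}\label{sec:prelim}

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constant may depend on $k$, $\nu$ and the exponents, but not on functions, points or running indices. The norm of $\gL^2(\nu)$ is $\|\cdot\|_2$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the positive semidefinite order.

\subsection{Power spaces}

\noindent\textbf{Assumption K.} $(X,\mathcal A,\nu)$ is a probability space, $H$ is a separable infinite-dimensional RKHS of a bounded measurable kernel $k$ on $X$, and the map $H\to\gL^2(\nu)$, $f\mapsto[f]_\sim$, is injective.
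\medskip

Injectivity holds, for instance, if $k$ is continuous and $\nu$ has full support. By \cite[Section 2]{SS}, the integral operator of $k$ has eigenvalues $\mu_1\ge\mu_2\ge\dots>0$ and eigenfunctions $e_i\in H$ that are orthonormal in $\gL^2(\nu)$, and $(\sqrt{\mu_i}e_i)$ is an orthonormal basis of $H$. Following \cite{BS}, let $M_j:=\{i:2^j<\mu_i\le2^{j+1}\}$. For $\theta>0$ and $1\le r\le\infty$, let $\ell^{(\mu,\theta,r)}$ be the space of sequences $b$ for which
\[
\|b\|_{(\mu,\theta,r)}:=\Big\|\Big(\big(\textstyle\sum_{i\in M_j}b_i^2\mu_i^{-\theta}\big)^{1/2}\Big)_{j\in\mathbb Z}\Big\|_{\ell^r}
\]
is finite. The power space $[H]^{(\theta,r)}_\sim$ consists of all $f=\sum_ib_i[e_i]_\sim$ with $\|f\|_{\theta,r}:=\|b\|_{(\mu,\theta,r)}<\infty$. By \cite[Theorem 3.1]{BS},
\[
[H]^{(\theta,r)}_\sim=[\gL^2(\nu),[H]_\sim]_{\theta,r}\qquad(0<\theta<1)
\]
with equivalent norms.

\subsection{Growth conditions}

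For $\lambda>0$, consider the spectral function $\sigma_\lambda(x):=\sum_{\mu_i\ge\lambda}e_i(x)^2$ and
\begin{equation}\label{eq:christoffel}
\cN_\lambda(x):=\sum_i\frac{\mu_i}{\mu_i+\lambda}e_i(x)^2=\sup_{0\ne g\in H}\frac{g(x)^2}{\|g\|_2^2+\lambda\|g\|_H^2}.
\end{equation}
We call $\cN_\lambda$ the regularised Christoffel function; in \cite{PBV} this name is given to its reciprocal. Note that $\sigma_\lambda\le2\cN_\lambda$.

\medskip\noindent\textbf{Assumption E.} Assumption K holds, $0<\alpha<1$, and $\cN_\lambda(x)\lesssim\lambda^{-\alpha}$ for $x\in X$ and $0<\lambda\le1$.

\medskip\noindent\textbf{Assumption G.} Assumption K holds, $k(x,x)>0$ for all $x$, and there are $0<\delta\le\alpha<1$ with
\begin{equation}\label{eq:growth}
t^\delta\,\cN_\lambda(x)\lesssim\cN_{\lambda/t}(x)\lesssim t^\alpha\,\cN_\lambda(x)\qquad(x\in X,\ 0<\lambda\le1\le t).
\end{equation}

Since $\cN_1(x)\le k(x,x)$, Assumption G implies Assumption E. The latter is a reformulation of the pointwise criterion for $[H]_\sim^{(\alpha,1)}\hookrightarrow\gL^\infty(\nu)$ in \cite[Theorem 3.4]{BS}. Under Assumption E, the Cauchy--Schwarz inequality on each $M_j$ shows that $\sum_ib_ie_i$ converges absolutely and uniformly for $b\in\ell^{(\mu,\alpha,1)}$. If $\theta>\alpha$ or $(\theta,r)=(\alpha,1)$, we denote by $H^{(\theta,r)}$ the Banach space of these sums with $b\in\ell^{(\mu,\theta,r)}$, and we identify its elements with their classes. All these spaces, including $H=H^{(1,2)}$, lie in $H^{(\alpha,1)}$.

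\subsection{Kernel interpolation}

We call a sequence $(x_n)_{n\ge1}$ in $X$ admissible if the functions $k(\cdot,x_n)$ are linearly independent. Let $U_n:=\spann\{k(\cdot,x_i):i\le n\}$. For $f:X\to\R$, let $s_nf$ be the element of $U_n$ that agrees with $f$ at $x_1,\dots,x_n$, and let $s_0f:=0$. It is the interpolant of least $H$-norm, and on $H$ the map $s_n$ is the orthogonal projection onto $U_n$.

Gram--Schmidt orthonormalisation of $(k(\cdot,x_n))$ in $H$ gives the Newton basis $(\psi_n)$ of \cite{MS}, and
\[
s_nf=\sum_{i\le n}\beta_i(f)\psi_i,\qquad(\beta_i(f))_{i\le n}=L_n^{-1}(f(x_i))_{i\le n}.
\]
Here $K_n=L_nL_n^T$ is the Cholesky decomposition of $K_n:=(k(x_i,x_l))_{i,l\le n}$. Orthonormalisation in $\gL^2(\nu)$ gives a second system $(\varphi_n)$, the analogue of the Franklin system.

\section{Results}\label{sec:results}

The Fourier coefficients of $f\in H$ are $\sqrt{\mu_n}\langle f,\sqrt{\mu_n}e_n\rangle_H$. Our main result allows us to replace $\sqrt{\mu_n}e_n$ by $\psi_n$ in this expression.

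\begin{theorem}\label{thm:main}
Let Assumption G be satisfied. Then there is an admissible sequence $(x_n)$ such that the following holds for all $1\le r\le\infty$.
\begin{enumerate}
\item For $\alpha<\theta<2-\alpha$, the map
\begin{equation}\label{eq:iso}
H^{(\theta,r)}\to\ell^{(\mu,\theta,r)},\qquad f\mapsto\big(\sqrt{\mu_n}\,\beta_n(f)\big)_{n\ge1},
\end{equation}
is an isomorphism of Banach spaces.
\item For $0<\theta<2-\alpha$, the map $[H]_\sim^{(\theta,r)}\to\ell^{(\mu,\theta,r)}$, $f\mapsto(\langle f,\varphi_n\rangle_{\gL^2(\nu)})_{n\ge1}$, is an isomorphism of Banach spaces.
\end{enumerate}
The same sequence serves for all $\alpha$ for which \eqref{eq:growth} holds.
\end{theorem}

Thus the Newton basis is an unconditional basis of all the spaces in (i) with $r<\infty$, and
\[
\|f\|_{\theta,2}^2\asymp\sum_n\mu_n^{1-\theta}\beta_n(f)^2 .
\]
Only the order of magnitude of the eigenvalues enters. Surjectivity describes which data can occur. For example, if $\alpha<\theta<1$, then numbers $y_1,y_2,\dots$ are the values at $x_1,x_2,\dots$ of a function in $H^{(\theta,\infty)}$ if and only if $y_{\le n}^TK_n^{-1}y_{\le n}=O(\mu_n^{\theta-1})$. Part (ii) covers all the spaces \eqref{eq:spaces}, including those without point evaluations.

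The next theorem answers the third question.

\begin{theorem}\label{thm:rates}
Let Assumption G be satisfied. The sequence in Theorem \ref{thm:main} can be chosen with the following further properties.
\begin{enumerate}
\item Let $\alpha<\theta<2$ and $1\le r\le\infty$, or let $(\theta,r)=(\alpha,1)$. For $f\in H^{(\theta,r)}$, $n\ge1$ and $x\in X$,
\[
\|f-s_nf\|_2\lesssim\mu_n^{\theta/2}\|f\|_{\theta,r},\qquad|f(x)-s_nf(x)|\lesssim\mu_n^{\theta/2}\cN_{\mu_n}(x)^{1/2}\|f\|_{\theta,r}.
\]
\item For every $f\in H^{(\alpha,1)}$, the interpolants $s_nf$ converge to $f$ uniformly.
\item Let $\alpha<\theta<2-\alpha$ and $1\le r\le\infty$. For $f\in H^{(\alpha,1)}$, with infinite values allowed,
\[
\|f\|_{\theta,r}\asymp\|f\|_2+\big\|\big(\mu_{2^i}^{-\theta/2}\|f-s_{2^i}f\|_2\big)_{i\ge0}\big\|_{\ell^r}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
No method based on $n$ linear functionals improves the order of the $\gL^2$-bound in (i). Indeed, the functionals vanish at some $0\ne f\in\spann\{e_1,\dots,e_{n+1}\}$. This function satisfies $\|f\|_2\gtrsim\mu_{n+1}^{\theta/2}\|f\|_{\theta,r}$, and $\mu_{n+1}\asymp\mu_n$ under Assumption G.

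If $\cN_\lambda(x)\asymp\lambda^{-\alpha}$, the interval in Theorem \ref{thm:main}(i) cannot be enlarged. In this case $\sigma_\lambda(x)\asymp\lambda^{-\alpha}$ for small $\lambda$, by Lemma \ref{lem:spectral}. Hence point evaluations are unbounded with respect to $\|\cdot\|_{\theta,r}$ if $\theta<\alpha$, or if $\theta=\alpha$ and $r>1$. Likewise $k(\cdot,x)\notin H^{(\theta,r)}$ if $\theta>2-\alpha$, or if $\theta=2-\alpha$ and $r<\infty$. We make no claim about \eqref{eq:iso} for the two remaining pairs $(\alpha,1)$ and $(2-\alpha,\infty)$.
\end{remark}

The embedding into $\gL^\infty$ does not suffice for Theorem \ref{thm:main}, even if it matches the eigenvalue decay.

\begin{proposition}\label{prop:counter}
For every $0<\alpha<1$ there is a kernel that satisfies Assumption E and $\mu_i\asymp i^{-1/\alpha}$, but for which \eqref{eq:iso} fails to be an isomorphism for every admissible sequence, every $\alpha<\theta<1$ and every $1\le r\le\infty$.
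\end{proposition}

\begin{example}
Let a compact group act continuously and transitively on a compact metric space $X$, and let $\nu$ and the continuous kernel $k$ be invariant. Then $\sigma_\lambda(x)$ does not depend on $x$, so it is the number of eigenvalues $\mu_i\ge\lambda$. By Lemma \ref{lem:spectral}, Assumption G is then a condition on the eigenvalues alone, and it holds if $\mu_i\asymp i^{-1/\alpha}$. This applies to translation invariant kernels on tori and dot product kernels on spheres. No relation between the size of an eigenvalue and its frequency is needed.
\end{example}

\begin{example}
Let $H$ be norm equivalent to the Sobolev space $H^s(X)$, where $X\subset\R^d$ is a bounded Lipschitz domain with the uniform distribution and $s>d/2$. The Gagliardo--Nirenberg inequality and bump functions of width $\lambda^{1/(2s)}$ in \eqref{eq:christoffel} give $\cN_\lambda(x)\asymp\lambda^{-d/(2s)}$.

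Now take the product of $d$ such kernels on $[0,1]$, for instance a product Mat\'ern kernel. Grouping the univariate eigenvalues into geometric blocks and multiplying gives
\[
\sigma_\lambda(x)\asymp\lambda^{-1/(2s)}\log^{d-1}(1/\lambda)
\]
for small $\lambda$. So Assumption G holds for all $\alpha\in(\frac1{2s},1)$. Moreover, for $\frac12<t\le s$ the space $H^{(t/s,2)}$ is the Sobolev space $H^t_{\rm mix}$ of mixed smoothness. Hence one kernel and one sequence of points give
\[
\|f-s_nf\|_2\lesssim n^{-t}(\log n)^{(d-1)t}\|f\|_{H^t_{\rm mix}}\qquad(n\ge2)
\]
for all these $t$, and the Newton basis is an unconditional basis of all these spaces. For fixed $t$, this order is attained by weighted least squares \cite{DKU}, whereas sparse grid interpolation loses a power of $\log n$ for $d\ge2$, see \cite{DTU}.
\end{example}

The points come from the following theorem, in which $k$ does not appear.

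\begin{theorem}\label{thm:nested}
Let $(X,\mathcal A,\nu)$ be a measure space. For $j\ge0$, let $V_j$ be the span of a finite non-empty $\gL^2(\nu)$-orthonormal system of measurable functions, and let $\mathbf e_j(x)$ be the vector of their values at $x$. Let $\tau_j:X\to(0,\infty)$ be integrable functions with
\[
|\mathbf e_j(x)|^2\le\tau_j(x)\le10^{-6}\tau_{j+1}(x)\qquad(x\in X),
\]
and put $v_j:=\mathbf e_j/\sqrt{\tau_j}$. Then there are points $x_1,x_2,\dots$ and integers $0<n_0<n_1<\dots$ such that for every $j\ge0$:
\begin{enumerate}
\item $\|h\|_2^2\le\sum_{n\le n_j}h(x_n)^2/\tau_j(x_n)$ for all $h\in V_j$;
\item the Gram matrix of $v_{j+1}(x_1),\dots,v_{j+1}(x_{n_j})$ differs from its diagonal by at most $\frac12$ in operator norm.
\end{enumerate}
\end{theorem}

If $\tau_j=|\mathbf e_j|^2$, the diagonal in (ii) is the identity. Then the first $n_j$ points form a sampling set for $V_j$ and an interpolating set for $V_{j+1}$, with absolute constants.

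\section{Application to statistical learning}\label{sec:learning}

The spaces \eqref{eq:spaces} describe how fast $\inf_{g\in H}(\|f-g\|_2^2+\lambda\|g\|_H^2)$ decays as $\lambda\to0$, cf.\ \cite{SZ}. The empirical counterpart of this quantity is the optimal value of kernel ridge regression with noiseless data,
\[
\mathcal R_n(f):=\min_{g\in H}\ \frac1n\sum_{i\le n}\big(f(x_i)-g(x_i)\big)^2+n^{-1/\alpha}\|g\|_H^2 .
\]
For suitable points, these values carry the same information. Here Assumption E is enough, so the result also covers the kernels of Proposition \ref{prop:counter}.

\begin{proposition}\label{prop:ridge}
Let Assumption E be satisfied. Then there is a sequence $(x_n)$, possibly with repetitions, such that the following holds for $\alpha<\theta<1$ and $1\le r\le\infty$. A function $f:X\to\R$ agrees at all $x_n$ with some $g\in H^{(\theta,r)}$ if and only if
\begin{equation}\label{eq:ridge}
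\big\|\big(2^{i\theta/(2\alpha)}\mathcal R_{2^i}(f)^{1/2}\big)_{i\ge0}\big\|_{\ell^r}
\end{equation}
is finite. In this case $g$ is unique, and \eqref{eq:ridge} is equivalent to $\|g\|_{\theta,r}$.
\end{proposition}

In particular, a function $f\in H^{(\alpha,1)}$ satisfies the source condition $f\in H^{(\theta,\infty)}$ if and only if $\mathcal R_n(f)=O(n^{-\theta/\alpha})$.

\section{Proofs}\label{sec:proofs}

\subsection{A selection theorem}

We first select indices that are numerous enough for a lower frame bound and sparse enough to make a matrix small. The proof uses the interlacing and barrier method of \cite{MSS}. Reducing a block of variables to one by differentiation is the idea behind the mixed determinants in \cite{RS} and behind M.~Cohen's extension of \cite{MSS} to higher rank, see \cite{Bow}. The additional ingredient is a barrier step that handles the two opposite requirements together. The terminology is explained in the appendix.

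\begin{proposition}\label{prop:select}
Let $0<\pi\le1$, and let $u_1,\dots,u_N\in\R^m$ satisfy $|u_i|\le1$ and $\pi\sum_iu_iu_i^T\succeq4I$. Let $A=(A_{il})_{i,l\le N}$ be a symmetric matrix with $d\times d$ blocks such that, for all $i$,
\[
A_{ii}=0,\qquad\pi\|A\|\le\tfrac18,\qquad\pi\sum_l\|A_{il}\|_F^2\le\tfrac1{64}.
\]
Then there is $S\subset\{1,\dots,N\}$ such that $\sum_{i\in S}u_iu_i^T\succeq I$ and $A_S:=(A_{il})_{i,l\in S}$ has norm at most $1$.
\end{proposition}

\begin{proof}
After replacing $A_{il}$ by $A_{il}\oplus(-A_{il})$, it suffices to bound the largest eigenvalue of $A_S$, with $\frac1{32}$ in place of $\frac1{64}$. Let $W:=\bigoplus_iw_iI_d$ and
\[
p_0(z,y,w):=\det\Big((z-1)I+\sum_iy_iu_iu_i^T\Big)\det(W-A).
\]
This polynomial is real stable and affine in each $y_i$. For a polynomial $p=Qw_i^d-Rw_i^{d-1}+\dots$, expanded in powers of $w_i$, and for $0\le\omega\le1$, put
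\[
\Lambda_ip:=Qw_i-R,\qquad D_i^\omega:=\omega(1+\partial_{y_i})+(1-\omega)\partial_{w_i}.
\]
Up to a positive factor and a rescaling of $w_i$, the map $\Lambda_i$ is $\partial_{w_i}^{d-1}$. Hence both operations preserve real stability.

We shall use the following observation twice. Start from $p_0$ or from $\det(W_S-A_S)$ with $i\in S$, and apply $\Lambda_l$ or $D_l^\pi\Lambda_l$ for some indices $l\ne i$. Fix real values of all variables except $w_i$, and add $s$ to $z$ and to all $w_l$ with $l\ne i$. Then the leading coefficient in $s$ is a positive multiple of $w_i^d$. Indeed, at the start it is $\det(w_iI-A_{ii})=w_i^d$, and each operation multiplies it by $1$ or $\pi$. So Lemma \ref{lem:zeros} is available for these polynomials.

\emph{Step 1: the barrier argument.} Let $p_i:=D_i^\pi\Lambda_ip_{i-1}$ and $w_*:=1/(4\pi)$. Let $\mathbf a_i$ be the point with
\[
z=0,\qquad(y_l,w_l)=(0,1)\ \text{ for }l\le i,\qquad(y_l,w_l)=(\pi/2,w_*)\ \text{ for }l>i.
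\]
We show by induction that $\mathbf a_i$ is above the roots of $p_i$, and that
\begin{equation}\label{eq:barrier}
\Phi^{y_l}_{p_i}(\mathbf a_i)\le1,\qquad\Phi^{w_l}_{p_i}(\mathbf a_i)\le\frac d{w_*}+\frac1{4w_*^2}\qquad(l>i).
\end{equation}
At $\mathbf a_0$, the two matrices defining $p_0$ are at least $I$ and $\frac12w_*I$. So $\mathbf a_0$ is above the roots, and the first bound holds. The second follows from
\[
(w_*-A)^{-1}=w_*^{-1}I+w_*^{-2}A+w_*^{-2}A(w_*-A)^{-1}A,
\]
since the $l$-th diagonal block of $A(w_*-A)^{-1}A$ has trace at most $8\pi\sum_i\|A_{li}\|_F^2\le\frac14$.

Now let $p:=p_{i-1}=Qw_i^d-Rw_i^{d-1}+\dots$ have the asserted properties. On the orthant above $\mathbf a_{i-1}$ we have $Q>0$. By Lemma \ref{lem:zeros}, the zeros $\zeta_1,\dots,\zeta_d$ of $p$ in the variable $w_i$ lie in $[0,w_*)$ there. Their sum is $R/Q$, so
\[
\frac d{w_*}+\frac R{Qw_*^2}\le\sum_\iota\frac1{w_*-\zeta_\iota}\le\frac d{w_*}+\frac1{4w_*^2}.
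\]
Letting also $w_i\to\infty$ in $0\le\Phi_p^{y_i}\le1$, we obtain on this orthant
\begin{equation}\label{eq:QR}
0\le R\le Q/4,\qquad0\le\partial_{y_i}Q\le Q.
\end{equation}
The polynomials $Q$ and $R$ are affine in $y_i$. Displaying only this argument, we have
\[
p_i=\pi\big(w_iQ(y_i+1)-R(y_i+1)\big)+(1-\pi)Q(y_i).
\]
On the orthant above $\mathbf a_i$, the first term is positive by \eqref{eq:QR}, and $Q(y_i)\ge(1-\frac\pi2)Q(\frac\pi2)>0$. So $\mathbf a_i$ is above the roots of $p_i$.

Let $t$ be one of the variables $y_l,w_l$ with $l>i$. It remains to show $\Phi^t_{p_i}(\mathbf a_i)\le\Phi^t_p(\mathbf a_{i-1})$. Evaluate all variables other than $y_i,w_i$ at $\mathbf a_{i-1}$, and write $\xi:=y_i-\pi/2$. After dividing $p$ by a positive constant,
\[
Q=1+a\xi,\qquad R=b+e\xi,\qquad\partial_tQ-cQ=-\gamma_1\xi,\qquad\partial_tR-cR=-\gamma_2-\gamma_3\xi,
\]
where $c$ is the value of $\partial_tQ$ at $\xi=0$. Since \eqref{eq:QR} holds for all $\xi\ge0$, we have $0\le a\le1$, $0\le b\le\frac14$ and $0\le e\le\frac a4$. We apply fact (F2) of the appendix three times.

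First, $\Phi_Q^t$ is non-increasing in $\xi$, so $\gamma_1\ge0$.

Second, at $\xi=0$ we have $\Phi_p^t=c+\sum_\iota m_\iota/(w_i-\zeta_\iota)$ with $m_\iota\ge0$. The expansion at $w_i=\infty$ gives $\sum_\iota m_\iota=-\partial_t(R/Q)=\gamma_2$. Thus $\gamma_2\ge0$ and, because $\zeta_\iota\ge0$,
\begin{equation}\label{eq:old}
\Phi_p^t(\mathbf a_{i-1})\ge c+\gamma_2/w_*=c+4\pi\gamma_2.
\end{equation}

Third, at $w_i=\frac12$ the function
\[
\Phi^t_{\Lambda_ip}-c=\frac{\gamma_2+(\gamma_3-\gamma_1/2)\xi}{\frac12-b+(\frac a2-e)\xi}
\]
has non-positive derivative at $\xi=0$. Hence $\gamma_3-\gamma_1/2\le\gamma_2(\frac a2-e)/(\frac12-b)\le2\gamma_2$.

For $(y_i,w_i)=(0,1)$ we have $p_i=Q|_{y_i=\pi}-\pi R|_{y_i=1}$ identically in the other variables. At $\mathbf a_i$ this gives $p_i\ge1+\frac{a\pi}2-\frac{\pi(1+a)}4\ge\frac34$ and
\[
\partial_tp_i-cp_i=-\tfrac\pi2\gamma_1+\pi\gamma_2+\pi(1-\tfrac\pi2)\gamma_3\le3\pi\gamma_2.
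\]
So $\Phi^t_{p_i}(\mathbf a_i)\le c+4\pi\gamma_2$, and \eqref{eq:old} completes the induction.

\emph{Step 2: choice of $S$.} For $\omega\in[0,1]^N$, let $F_\omega(s)$ be the value of $\big(\prod_iD_i^{\omega_i}\Lambda_i\big)p_0$ at $z=s$, $y=0$ and $w_1=\dots=w_N=1+s$. At the vertex $\omega=\one_S$ we obtain the monic polynomial
\[
F_{\one_S}(s)=\det\Big((s-1)I+\sum_{i\in S}u_iu_i^T\Big)\,g_S(1+s,\dots,1+s),
\]
where $g_S:=\big(\prod_{i\in S}\Lambda_i\big)\det(W_S-A_S)$. All $F_\omega$ are real-rooted, and $F_{(\pi,\dots,\pi)}>0$ on $[0,\infty)$ by Step 1. Lemma \ref{lem:round} gives a set $S$ for which $F_{\one_S}$, and hence each of its two monic factors, is positive on $[0,\infty)$. The first factor shows $\sum_{i\in S}u_iu_i^T\succeq I$.

\emph{Step 3: removing the maps $\Lambda_i$.} Let $i\in S$, and let $G=Qw_i^d-Rw_i^{d-1}+\dots$ arise from $\det(W_S-A_S)$ by applying some of the $\Lambda_l$ with $l\ne i$. Suppose that $\Lambda_iG$ is positive on the ray $\{(1+s,\dots,1+s):s\ge0\}$, that is,
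\begin{equation}\label{eq:ray}
R(s)<(1+s)Q(s)\qquad(s\ge0).
\end{equation}
We claim that $G$ is positive on this ray too. If the monic polynomial $Q(s)$ had a largest zero $s_0\ge0$, then Lemma \ref{lem:zeros} would give $R(s)\ge0$ for $s>s_0$, while \eqref{eq:ray} gives $R(s_0)<0$. So $Q>0$ on $[0,\infty)$. By Lemma \ref{lem:zeros} and \eqref{eq:ray}, the zeros of $G$ in $w_i$ are non-negative with sum less than $1+s$. This proves the claim.

Starting from $g_S$ and removing one $\Lambda_i$ at a time, we get $\det((1+s)I-A_S)>0$ for all $s\ge0$. Thus all eigenvalues of $A_S$ are less than $1$.
\end{proof}

We need a version for measure spaces and countably many matrices. For a matrix-valued function $B$ and a finite list of points $S=(x_1,\dots,x_n)$, let $\Gamma(B,S)$ be the block matrix $(B(x_i)^TB(x_l))_{i,l}$ with its diagonal blocks replaced by zero. Sums over a list count repetitions.

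\begin{lemma}\label{lem:continuous}
Let $(\Omega,\rho)$ be a finite measure space, and let $u:\Omega\to\R^m$ be measurable with $|u|\le1$ and $\int uu^T\gd\rho\succeq5I$. Let $B_1,B_2,\dots$ be bounded measurable matrix-valued functions such that
\[
\sup_j\Big\|\int B_jB_j^T\gd\rho\Big\|\le\frac1{10},\qquad\sup_{x\in\Omega}\sum_j\int\|B_j(x)^TB_j(y)\|_F^2\gd\rho(y)\le\frac1{100}.
\]
Then there is a finite list $S$ in $\Omega$ with $\sum_{x\in S}u(x)u(x)^T\succeq I$ and $\|\Gamma(B_j,S)\|\le1$ for all $j$.
\end{lemma}

\begin{proof}
Let $P=(x_1,\dots,x_N)$ be drawn independently from $\rho/\rho(\Omega)$, and put $\pi:=\rho(\Omega)/N$. Choose $J$ with $\sum_{j>J}\iint\|B_j(x)^TB_j(y)\|_F^2\gd\rho\gd\rho\le\frac1{256}$. By Markov's inequality, with probability at least $\frac34$ we have $\pi\|\Gamma(B_j,P)\|_F\le\frac18$ for all $j>J$. For $j\le J$ we use
\[
\pi\|\Gamma(B_j,P)\|\le\Big\|\pi\sum_iB_j(x_i)B_j(x_i)^T\Big\|+\pi\sup_x\|B_j(x)\|^2.
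\]
By the law of large numbers, this is at most $\frac18$ with probability tending to one.

Call $i$ heavy if $\pi\sum_{l\ne i}\sum_j\|B_j(x_i)^TB_j(x_l)\|_F^2>\frac1{64}$. By the law of large numbers conditionally on $x_i$, and dominated convergence, the probability of this event tends to zero. So $\pi$ times the number of heavy indices tends to zero in probability. After deleting these indices, we therefore still have $\pi\sum_iu(x_i)u(x_i)^T\succeq4I$ with probability tending to one.

Fix $N\ge\rho(\Omega)$ and an outcome with all these properties. For every $J'$, Proposition \ref{prop:select} applies to the remaining indices and the blocks $A_{il}:=\bigoplus_{j\le J'}B_j(x_i)^TB_j(x_l)$, $i\ne l$. One of the finitely many subsets is obtained for infinitely many $J'$, and it has the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nested}}

We add points level by level. New points have to avoid those places where they would be strongly correlated with old ones. The difficulty is that a function in $V_\ell$ might be concentrated on exactly these places. We therefore attach to each point $y$ a matrix $T_\ell(y)$ that measures how much of $V_\ell$ it will block, and we control these matrices in advance.

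\begin{proof}[Proof of Theorem \ref{thm:nested}]
Let $q:=10^{-6}$, $\varepsilon:=10^{-3}$ and $\gd\rho_\ell:=7\tau_\ell\gd\nu$. Then $|v_j|\le1$ and $\int v_jv_j^T\gd\rho_i\preceq7q^{j-i}I$ for $i\le j$, with equality for $i=j$.

\emph{Step 1: the matrices $T_\ell$.} We construct measurable positive semidefinite functions $T_\ell$, $\ell\ge0$, that satisfy
\begin{equation}\label{eq:Tbounds}
\tr T_\ell(y)\le1,\qquad\int T_\ell\gd\rho_i\preceq7q^{\ell-i}I\quad(i\le\ell),
\end{equation}
and, with $Z_j:=v_jv_j^T\oplus T_j$,
\begin{equation}\label{eq:fixed}
\begin{aligned}
T_\ell(y)&=\frac1\varepsilon\int h_\ell(x,y)\,v_\ell(x)v_\ell(x)^T\gd\rho_\ell(x),\\
h_\ell(x,y)&:=\sum_{j>\ell}49^{j-\ell}\tr\big(Z_j(x)Z_j(y)\big).
\end{aligned}
\end{equation}
If a family $(T_j)$ satisfies \eqref{eq:Tbounds}, then $\tr Z_j\le2$ and $\int Z_j\gd\rho_i\preceq7q^{j-i}I$. So for $i\le\ell$ and all $x$,
\begin{equation}\label{eq:h}
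\int h_\ell(x,y)\gd\rho_i(y)\le14\sum_{j>\ell}49^{j-\ell}q^{j-i}\le\varepsilon q^{\ell-i}.
\end{equation}
As $h_\ell$ is symmetric, the right-hand side of \eqref{eq:fixed} again satisfies \eqref{eq:Tbounds}. It also depends monotonically on $(T_j)$. Iteration from the zero family thus gives a bounded increasing sequence. By monotone convergence, its limit satisfies \eqref{eq:Tbounds} and \eqref{eq:fixed}.

Put $B_j:=v_j\oplus T_j^{1/2}$, where $v_j$ is regarded as a matrix with one column. Then $B_jB_j^T=Z_j$, $\|B_j\|\le1$ and $\|B_j(x)^TB_j(y)\|_F^2=\tr(Z_j(x)Z_j(y))$.

\emph{Step 2: the induction.} We construct lists $S_0,S_1,\dots$ whose concatenations $Y_\ell:=(S_0,\dots,S_\ell)$ satisfy
\begin{equation}\label{eq:invariant}
\sum_{x\in S_\ell}v_\ell(x)v_\ell(x)^T\succeq I,\qquad\|\Gamma(B_j,Y_\ell)\|\le3\sum_{i=0}^\ell7^{i-j}\le\frac12\quad(j>\ell).
\end{equation}
Suppose that $Y:=Y_{\ell-1}$ has been found, where $Y_{-1}$ is empty. Restoring the diagonal blocks gives
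\begin{equation}\label{eq:oldpoints}
\Big\|\sum_{y\in Y}Z_j(y)\Big\|\le\frac32\qquad(j\ge\ell).
\end{equation}
Let $\Omega:=\{x:\sum_{y\in Y}h_\ell(x,y)\le\varepsilon\}$. By \eqref{eq:fixed} and \eqref{eq:oldpoints},
\[
\int_{X\setminus\Omega}v_\ell v_\ell^T\gd\rho_\ell\preceq\sum_{y\in Y}T_\ell(y)\preceq\tfrac32I,\qquad\text{so}\qquad\int_\Omega v_\ell v_\ell^T\gd\rho_\ell\succeq5I.
\]
For $j>\ell$, let $\tilde B_j:=7^{(j-\ell)/2}B_j$, and let $C_j(x)$ be the column of blocks $7^{j-\ell}B_j(y)^TB_j(x)$, $y\in Y$. We check the hypotheses of Lemma \ref{lem:continuous} on $(\Omega,\rho_\ell)$ for $u=v_\ell$ and the family of all $\tilde B_j$ and $C_j$. Using \eqref{eq:oldpoints} in the second estimate, we have
\[
\Big\|\int\tilde B_j\tilde B_j^T\gd\rho_\ell\Big\|\le7(7q)^{j-\ell}\le\varepsilon,\qquad\Big\|\int C_jC_j^T\gd\rho_\ell\Big\|\le\tfrac{21}2(49q)^{j-\ell}\le\varepsilon.
\]
By \eqref{eq:h}, the $\tilde B_j$ contribute at most $\varepsilon$ to the sum in the lemma. For $x\in\Omega$, the $C_j$ contribute at most
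\[
\varepsilon\sum_{j>\ell}\|C_j(x)\|_F^2=\varepsilon\sum_{y\in Y}h_\ell(x,y)\le\varepsilon^2 .
\]
So the lemma yields a list $S_\ell$ in $\Omega$ with the first property in \eqref{eq:invariant}, with $\|\Gamma(B_j,S_\ell)\|\le7^{\ell-j}$, and with $\|\Gamma(C_j,S_\ell)\|\le1$. Since $\|C_j(x)\|^2\le\varepsilon$ on $\Omega$, the last bound gives
\[
\big\|\big(B_j(y)^TB_j(x)\big)_{y\in Y,\,x\in S_\ell}\big\|\le\sqrt{1+\varepsilon}\;7^{\ell-j}.
\]
Hence $\|\Gamma(B_j,Y_\ell)\|\le\|\Gamma(B_j,Y)\|+3\cdot7^{\ell-j}$, which completes the induction.

Let $(x_n)$ be the concatenation of all $S_\ell$, and let $n_j$ be the length of $Y_j$. The first part of \eqref{eq:invariant} gives (i). The second gives (ii), because $\Gamma(v_{j+1},Y_j)$ is a direct summand of $\Gamma(B_{j+1},Y_j)$.
\end{proof}

\subsection{Auxiliary results on spectral blocks}

\begin{lemma}\label{lem:spectral}
Let Assumption K hold and $0<\delta\le\alpha<1$. Then Assumption G holds if and only if there is $\lambda_0\le1$ such that $\sigma_\lambda$ is positive and satisfies \eqref{eq:growth} in place of $\cN_\lambda$ for $\lambda\le\lambda_0$. In this case $\sigma_\lambda(x)\asymp\cN_\lambda(x)$ for $\lambda\le\lambda_0$.
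\end{lemma}

\begin{proof}
For $\mu<\lambda$ we have $\frac\mu{\mu+t\lambda}\le\frac2t\frac\mu{\mu+\lambda}$. Under Assumption G this gives $t^{-\alpha}\cN_\lambda\lesssim\cN_{t\lambda}\le\sigma_\lambda+\frac2t\cN_\lambda$ for $1\le t\le1/\lambda$. Fixing a large $t$ shows $\cN_\lambda\lesssim\sigma_\lambda$ for $\lambda\le\lambda_0:=1/t$.

Conversely, the growth bound for $\sigma_\lambda$ gives $\cN_\lambda\le\sum_{i\ge0}2^{1-i}\sigma_{2^{-i}\lambda}\lesssim\sigma_\lambda$ for $\lambda\le\lambda_0$. For $\lambda_0\le\lambda\le1$ we always have $\cN_\lambda\asymp\cN_{\lambda_0}$.
\end{proof}

For the rest of this subsection, let Assumption E hold, and let $\lambda_j:=\lambda_0\kappa^{-j}$ with $\lambda_0\le1<\kappa$. Put $V_j:=\spann\{e_i:\mu_i\ge\lambda_j\}$ for $j\ge0$ and $V_{-1}:=\{0\}$. Let $\Pi_l$ be the projection onto $V_l\ominus V_{l-1}$, which is orthogonal in both $\gL^2(\nu)$ and $H$. For a sequence $a=(a_j)_{j\ge0}$, write $[a]_{\theta,r}:=\|(\lambda_j^{-\theta/2}a_j)_j\|_{\ell^r}$.

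We call two partitions of $\N$ comparable if each set of either one meets a bounded number of sets of the other. Replacing $(M_j)$ by a comparable partition gives an equivalent norm on $\ell^{(\mu,\theta,r)}$. In particular, $\|f\|_{\theta,r}\asymp[(\|\Pi_lf\|_2)_l]_{\theta,r}$. For $\gamma_0<\theta<\gamma_1$ and $a_l\ge0$, Young's inequality for convolutions gives
\begin{equation}\label{eq:young}
\Big[\Big(\sum_l\min\big\{(\lambda_j/\lambda_l)^{\gamma_0/2},(\lambda_j/\lambda_l)^{\gamma_1/2}\big\}\,a_l\Big)_j\Big]_{\theta,r}\lesssim[a]_{\theta,r}.
\end{equation}

\begin{lemma}\label{lem:synthesis}
Let $0<\theta<\gamma$ and $[a]_{\theta,r}<\infty$. Let $u_j\in H$ satisfy $\|u_j\|_2\lesssim a_j$ and $\|\Pi_lu_j\|_2\lesssim(\lambda_l/\lambda_j)^{\gamma/2}a_j$ for $l>j$. Then $\sum_ju_j$ converges in $\gL^2(\nu)$, and $\|\sum_ju_j\|_{\theta,r}\lesssim[a]_{\theta,r}$. If $\theta>\alpha$, the series converges uniformly to an element of $H^{(\theta,r)}$.
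\end{lemma}

\begin{proof}
We have $\sum_ja_j<\infty$, and the norm bound is \eqref{eq:young} with $(\gamma_0,\gamma_1)=(0,\gamma)$. If $\theta>\alpha$, then $[a]_{\alpha,1}<\infty$, and \eqref{eq:young} also gives $\sum_j\|u_j\|_{\alpha,1}<\infty$.
\end{proof}

Given points $x_n$, integers $n_j$ and positive functions $\tau_j$, we write
\[
|f|_j^2:=\sum_{n\le n_j}\frac{f(x_n)^2}{\tau_j(x_n)},\qquad n_{-1}:=0,\qquad|f|_{-1}:=0.
\]
The next lemma is the usual tail estimate from sampling recovery, cf.\ \cite{DKU}.

\begin{lemma}\label{lem:sampling}
Suppose that, for all $l>j\ge0$,
\begin{equation}\label{eq:S}
\|h\|_2\le|h|_j\quad(h\in V_j),\qquad|h|_j\lesssim(\lambda_j/\lambda_l)^{\alpha/2}\|h\|_2\quad(h\in V_l).
\end{equation}
Then a function in $H^{(\alpha,1)}$ that vanishes at all $x_n$ is zero, and
\begin{equation}\label{eq:sampling}
\|g\|_2\lesssim|g|_{j-1}+\lambda_j^{1/2}\|g\|_H\qquad(g\in H,\ j\ge0).
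\end{equation}
\end{lemma}

\begin{proof}
For $f\in H^{(\alpha,1)}$, apply the first inequality in \eqref{eq:S} to $\sum_{l\le j}\Pi_lf$ and the second to the remaining blocks. This gives
\[
\|f\|_2\lesssim|f|_j+\sum_{l>j}(\lambda_j/\lambda_l)^{\alpha/2}\|\Pi_lf\|_2.
\]
The sum tends to zero as $j\to\infty$, which proves the first assertion. For $f\in H$ we have $\|\Pi_lf\|_2\lesssim\lambda_l^{1/2}\|f\|_H$, so the sum is $\lesssim\lambda_j^{1/2}\|f\|_H$. This proves \eqref{eq:sampling} for $j\ge1$. For $j=0$ it is the embedding of $H$ into $\gL^2(\nu)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:rates}}

Let Assumption G hold. Take $\lambda_0$ from Lemma \ref{lem:spectral}, put $\tau_j:=\sigma_{\lambda_j}$, and choose $\kappa$ so large that $\tau_{j+1}\ge10^6\tau_j$. Let $(x_n)$ and $(n_j)$ be given by Theorem \ref{thm:nested}. These choices are now fixed. For every $\alpha$ as in \eqref{eq:growth} we have
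\begin{equation}\label{eq:tau}
\tau_j\asymp\cN_{\lambda_j},\qquad\tau_l\lesssim(\lambda_j/\lambda_l)^\alpha\tau_j\quad(l\ge j).
\end{equation}
The Gram matrices in Theorem \ref{thm:nested}(ii) have their spectra in $[\frac12,\frac32]$. For $l>j$, the upper bound and $n_j\le n_{l-1}$ give $\sum_{n\le n_j}h(x_n)^2/\tau_l(x_n)\le\frac32\|h\|_2^2$ on $V_l$. Together with \eqref{eq:tau} and Theorem \ref{thm:nested}(i), this proves \eqref{eq:S}.

By the lower bound, any function $f$ can be interpolated at $x_1,\dots,x_{n_j}$ by some $g\in V_{j+1}$ with $\|g\|_2^2\le2\sum_{n\le n_j}f(x_n)^2/\tau_{j+1}(x_n)\le|f|_j^2$. So the sequence is admissible, and
\begin{equation}\label{eq:stable}
\|s_nf\|_H\le\|g\|_H\lesssim\lambda_j^{-1/2}|f|_j\qquad(n\le n_j).
\end{equation}

Let $d_j:=\dim V_j=\int\tau_j\gd\nu$. Then $10^6d_j\le d_{j+1}\lesssim d_j$, and Theorem \ref{thm:nested} implies $d_j\le n_j\le d_{j+1}$. Hence $\mu_n\asymp\lambda_j$ for $n_{j-1}<n\le n_j$. Moreover, the partitions of $\N$ into the sets $M_j$, the intervals $(n_{j-1},n_j]$ and the intervals $(2^{i-1},2^i]$ are comparable.

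We can now prove inequalities of Jackson and Bernstein type. Write $\|g\|_{(j)}:=\|g\|_2+\lambda_j^{1/2}\|g\|_H$.

\begin{lemma}\label{lem:key}
Let $j,l\ge0$, $n_{j-1}\le n\le n_j$ and $t:=\lambda_j/\lambda_l$.
\begin{enumerate}
\item If $h=\Pi_lh$ and $l\le j$, then $\|h-s_nh\|_{(j)}\lesssim t\,\|h\|_2$.
\item If $h=\Pi_lh$ and $l>j$, then $\|s_nh\|_{(j)}\lesssim t^{\alpha/2}\|h\|_2$.
\item If $u\in U_n$ and $l>j$, then $\|\Pi_lu\|_2\lesssim t^{-(2-\alpha)/2}\|u\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i).} We use the doubling argument of \cite{Sch}. The function $g:=h-s_nh$ has $|g|_{j-1}=0$, so $\|g\|_2\lesssim\lambda_j^{1/2}\|g\|_H$ by \eqref{eq:sampling}. The assertion follows from
\[
\|g\|_H^2=\langle g,h\rangle_H\le\lambda_l^{-1}\|g\|_2\|h\|_2\lesssim\lambda_l^{-1}\lambda_j^{1/2}\|g\|_H\|h\|_2.
\]

\emph{(ii).} By \eqref{eq:sampling} and \eqref{eq:stable}, $\|s_nh\|_{(j)}\lesssim|h|_{j-1}+|h|_j$. Now apply \eqref{eq:S}.

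\emph{(iii).} For $h:=\Pi_lu$, part (ii) gives
\[
\|h\|_H^2=\langle u,h\rangle_H=\langle u,s_nh\rangle_H\lesssim\|u\|_H\,\lambda_j^{-1/2}t^{\alpha/2}\lambda_l^{1/2}\|h\|_H.
\]
So $\|\Pi_lu\|_H\lesssim t^{-(1-\alpha)/2}\|u\|_H$. Hence there is an $L$, independent of $j$ and $u$, with $\sum_{l>j+L}\|\Pi_lu\|_H\le\frac12\|u\|_H$. It follows that
\[
\|u\|_H\le2\Big\|\sum_{l\le j+L}\Pi_lu\Big\|_H\lesssim\lambda_j^{-1/2}\|u\|_2 .
\]
Combining these two bounds with $\|\Pi_lu\|_2\lesssim\lambda_l^{1/2}\|\Pi_lu\|_H$ proves (iii).
\end{proof}

For $f\in H^{(\alpha,1)}$, the series $\sum_l\Pi_lf$ converges pointwise, so $s_n$ can be applied term by term. We abbreviate
\[
\eta_j(f):=\sum_l\min\big\{(\lambda_j/\lambda_l)^{\alpha/2},\lambda_j/\lambda_l\big\}\|\Pi_lf\|_2.
\]
By \eqref{eq:young},
\begin{equation}\label{eq:eta}
[\eta(f)]_{\theta,r}\lesssim\|f\|_{\theta,r}\qquad(\alpha<\theta<2).
\end{equation}

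\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(i).} For a sequence $\beta$, let $u_j:=\sum_{n_{j-1}<n\le n_j}\beta_n\psi_n$ and $a_j:=\lambda_j^{1/2}\|u_j\|_H$. Since the $\psi_n$ are orthonormal in $H$,
\[
\|(\sqrt{\mu_n}\beta_n)_n\|_{(\mu,\theta,r)}\asymp[a]_{\theta,r}.
\]
If $\beta=\beta(f)$, then $u_j=s_{n_j}f-s_{n_{j-1}}f$, and Lemma \ref{lem:key}(i) and (ii) give $a_j\lesssim\eta_j(f)$. So \eqref{eq:iso} is bounded by \eqref{eq:eta}. It is injective by Lemma \ref{lem:sampling}.

Conversely, let $\beta$ be any sequence with $[a]_{\theta,r}<\infty$. As $u_j$ vanishes at the first $n_{j-1}$ points, \eqref{eq:sampling} gives $\|u_j\|_2\lesssim a_j$. By Lemma \ref{lem:key}(iii), we may apply Lemma \ref{lem:synthesis} with $\gamma=2-\alpha$. So $f:=\sum_ju_j$ converges uniformly, lies in $H^{(\theta,r)}$, and satisfies $\|f\|_{\theta,r}\lesssim[a]_{\theta,r}$. Each $\beta_n(f)$ is a finite linear combination of values of $f$, and therefore $\beta_n(f)=\beta_n$.

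\emph{(ii).} For a sequence $b$, let now $u_j:=\sum_{n_{j-1}<n\le n_j}b_n\varphi_n$ and $a_j:=\|u_j\|_2$, so that $\|b\|_{(\mu,\theta,r)}\asymp[a]_{\theta,r}$. Lemmas \ref{lem:key}(iii) and \ref{lem:synthesis} give $\|\sum_nb_n\varphi_n\|_{\theta,r}\lesssim\|b\|_{(\mu,\theta,r)}$. If $b$ is the coefficient sequence of $f\in[H]_\sim^{(\theta,r)}$, then by Lemma \ref{lem:key}(i),
\[
a_j\le\inf_{u\in U_{n_{j-1}}}\|f-u\|_2\lesssim\sum_l\min\{1,\lambda_j/\lambda_l\}\|\Pi_lf\|_2.
\]
By \eqref{eq:young}, $[a]_{\theta,r}\lesssim\|f\|_{\theta,r}$, and the infimum tends to zero. The latter shows $f=\sum_nb_n\varphi_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Let $n_{j-1}<n\le n_j$. By \eqref{eq:christoffel}, $|g(x)|\le\cN_{\lambda_j}(x)^{1/2}\|g\|_{(j)}$ for $g\in H$. For $l>j$, \eqref{eq:tau} gives $|\Pi_lf(x)|\lesssim\cN_{\lambda_j}(x)^{1/2}(\lambda_j/\lambda_l)^{\alpha/2}\|\Pi_lf\|_2$. Applying Lemma \ref{lem:key}(i) and (ii) to the blocks of $f$, we thus find
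\begin{equation}\label{eq:error}
\|f-s_nf\|_2\lesssim\eta_j(f),\qquad|f(x)-s_nf(x)|\lesssim\cN_{\lambda_j}(x)^{1/2}\eta_j(f).
\end{equation}

\emph{(i).} We have $\eta_j(f)\lesssim\lambda_j^{\theta/2}\|f\|_{\theta,r}$, by \eqref{eq:eta} or, for $(\theta,r)=(\alpha,1)$, by the definition of $\eta_j$. Since $\lambda_j\asymp\mu_n$, the assertion follows from \eqref{eq:error}.

\emph{(ii).} By \eqref{eq:error} and Assumption E, the uniform error is at most a constant times
\[
\lambda_j^{-\alpha/2}\eta_j(f)=\sum_l\min\big\{1,(\lambda_j/\lambda_l)^{1-\alpha/2}\big\}\lambda_l^{-\alpha/2}\|\Pi_lf\|_2.
\]
This tends to zero by dominated convergence.

\emph{(iii).} The inequality $\gtrsim$ follows from \eqref{eq:error} and \eqref{eq:eta}, because each interval $(n_{j-1},n_j]$ contains a bounded number of powers of $2$. For the converse, note that $f=\sum_n\langle f,\varphi_n\rangle\varphi_n$ in $\gL^2(\nu)$ by (ii). The coefficients with $2^i<n\le2^{i+1}$ have $\ell^2$-norm at most $\|f-s_{2^i}f\|_2$. So Theorem \ref{thm:main}(ii) completes the proof.
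\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}

The construction combines local spectral gaps with the fact that the vertices of a regular simplex contain no well-conditioned basis. The same fact underlies the frames without Riesz bases of Casazza and Christensen, see \cite{Ver}.

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $X$ be the disjoint union of sets $X_0,X_1,\dots$, where $X_m$ carries the uniform measure of mass $2^{-m-1}$, and let $k$ vanish between different sets. Let $X_0$ be a circle with a translation invariant kernel whose eigenvalues are $\asymp i^{-1/\alpha}$.

For $m\ge1$, let $X_m$ consist of $N:=\lceil2^{m/\alpha}\rceil$ cells of $2^m$ points each. Let $V$ be the space of functions on $X_m$ that are constant on the cells and have mean zero. Let $V^\perp$ be its orthogonal complement in $\gL^2(X_m)$. Define $k$ on $X_m$ by assigning to $V$ and $V^\perp$ the eigenvalues
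\[
\lambda:=(2^{m+1}N)^{-1/\alpha},\qquad\lambda':=2^{-m/\alpha}\lambda .
\]
For $x\in X_m$, the sums of $e_i(x)^2$ over orthonormal bases of these two spaces are at most $\lambda^{-\alpha}$ and $\lambda'^{-\alpha}$. So $k(x,x)\le2$ and $\cN_t(x)\le2t^{-\alpha}$, and Assumption E holds. Integrating it gives $\mu_i\lesssim i^{-1/\alpha}$, and $X_0$ provides the reverse bound.

Suppose that \eqref{eq:iso} is an isomorphism for some admissible sequence, some $\alpha<\theta<1$ and some $r$. Summing geometric series over the sets $M_j$, we get
\begin{align}
\|u\|_{\theta,r}&\gtrsim\mu_n^{(1-\theta)/2}\|u\|_H&&(u\in U_n),\label{eq:B}\\
\|g\|_{\theta,r}&\lesssim\mu_n^{(1-\theta)/2}\|g\|_H&&(g\in H,\ s_ng=0).\label{eq:J}
\end{align}
For large $m$, choose $n$ with $\mu_n\asymp\sqrt{\lambda\lambda'}$, and let $Y:=X_m\cap\{x_1,\dots,x_n\}$.

If $|Y|\ge N$, then $U_n$ contains some $0\ne u\in V^\perp$, because $\dim V=N-1$. Then \eqref{eq:B} gives $\lambda'\gtrsim\mu_n$.

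If $|Y|<N$, then some cell $Q$ contains no point of $Y$. Put $g_0:=\one_Q-N^{-1}\one_{X_m}\in V$ and $g_1:=N^{-1}\one_Y$. Then $g:=g_0+g_1$ satisfies $s_ng=0$, and $\|g_1\|_2^2\le N^{-1}\|g_0\|_2^2$. Since $N\ge\lambda/\lambda'$, we get $\|g\|_H\le2\lambda^{-1/2}\|g_0\|_2$. The component of $g$ in $V$ gives $\|g\|_{\theta,r}\gtrsim\lambda^{-\theta/2}\|g_0\|_2$. So \eqref{eq:J} implies $\lambda\lesssim\mu_n$.

In both cases $2^{m/\alpha}=\lambda/\lambda'\lesssim1$, which is false for large $m$.
\end{proof}

\subsection{Proof concerning the application}

\begin{proof}[Proof of Proposition \ref{prop:ridge}]
Let $\lambda_0:=1$, $\kappa:=10^{6/\alpha}$ and $\tau_j:=C\lambda_j^{-\alpha}$, with $C$ so large that $1+\sigma_{\lambda_j}\le\tau_j$. Equip $X\times\{-1,1\}$ with the product of $\nu$ and the uniform distribution. Apply Theorem \ref{thm:nested} to the span of $V_j$ and the second coordinate function, and keep the first coordinates of the points. As before, this gives \eqref{eq:S}. Testing with the second coordinate function shows $\tau_j\le n_j\le\frac32\tau_{j+1}$, so $n_j\asymp\lambda_j^{-\alpha}$.

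Put $a_j:=\mathcal R_{n_j}(f)^{1/2}$. Then
\[
a_j\asymp\inf_{h\in H}\big(|f-h|_j+\lambda_j^{1/2}\|h\|_H\big).
\]
Since $\mathcal R_n(f)\lesssim\mathcal R_{n'}(f)$ for $n\le n'\lesssim n$, we have $a_{j-1}\lesssim a_j$, and \eqref{eq:ridge} is equivalent to $[a]_{\theta,r}$.

If $f$ agrees with $g\in H^{(\theta,r)}$ at all $x_n$, then the choice $h=\sum_{l\le j}\Pi_lg$ and \eqref{eq:S} give
\[
a_j\lesssim\sum_l\min\big\{(\lambda_j/\lambda_l)^{\alpha/2},(\lambda_j/\lambda_l)^{1/2}\big\}\|\Pi_lg\|_2 .
\]
So $[a]_{\theta,r}\lesssim\|g\|_{\theta,r}$ by \eqref{eq:young}.

Conversely, let $[a]_{\theta,r}<\infty$. Let $g_j$ be the minimiser defining $\mathcal R_{n_j}(f)$, and put $u_j:=g_j-g_{j-1}$ with $g_{-1}:=0$. Then $|u_j|_{j-1}+\lambda_j^{1/2}\|u_j\|_H\lesssim a_j$, and so $\|u_j\|_2\lesssim a_j$ by \eqref{eq:sampling}. By Lemma \ref{lem:synthesis} with $\gamma=1$, the $g_j$ converge uniformly to some $g\in H^{(\theta,r)}$ with $\|g\|_{\theta,r}\lesssim[a]_{\theta,r}$. For $n\le n_j$ we have $|f(x_n)-g_j(x_n)|\lesssim\lambda_j^{-\alpha/2}a_j$, which tends to zero. Hence $g(x_n)=f(x_n)$ for all $n$. Uniqueness follows from Lemma \ref{lem:sampling}.
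\end{proof}

\appendix
\section{Appendix: Real stable polynomials}

A real polynomial is called real stable if it has no zero with all coordinates in the open upper half-plane. For a variable $t$, write $\Phi_p^t:=\partial_tp/p$. We use the following standard facts, see \cite{Wag,MSS}.
\begin{enumerate}[label=(F\arabic*)]
\item If $A_0$ is symmetric and $A_1,A_2,\dots$ are positive semidefinite, then $\det(A_0+\sum_iz_iA_i)$ is real stable or zero. This property is preserved by products, by real shifts and positive rescalings of variables, by substituting real numbers, by identifying variables, and by the operators $c_0+\sum_ic_i\partial_i$ with $c_i\ge0$.
\item If $p$ is real stable, then $\Phi^t_p$ has non-positive imaginary part on the product of upper half-planes. Fix all variables except one, $w$, at real values for which $p$ does not vanish identically. Then the real rational function $w\mapsto\Phi^t_p$ inherits this property. It is therefore non-increasing between its poles. If it is bounded at infinity, it equals $c+\sum_\iota m_\iota/(w-\zeta_\iota)$, where $m_\iota\ge0$ and the $\zeta_\iota$ are the zeros of $p$ in $w$.
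\end{enumerate}
A point $\mathbf a$ is above the roots of a real stable $p$ if $p>0$ on the orthant $\mathbf a+[0,\infty)^n$. On this orthant, each $\Phi_p^t$ is non-negative and non-increasing in every variable. So if it vanishes at one point there, it vanishes identically. Hence $\mathbf a$ is also above the roots of every non-zero derivative of $p$.

\begin{lemma}\label{lem:zeros}
Let $P(w,s)$ be real stable and of degree $d$ in $w$, and let its leading coefficient as a polynomial in $s$ be a positive multiple of $w^d$. If the coefficient $Q(s)$ of $w^d$ is positive on $[s_0,\infty)$, then all zeros of $P(\cdot,s_0)$ are non-negative.
\end{lemma}

\begin{proof}
For $s\ge s_0$, the $d$ zeros of $P(\cdot,s)$ are real and depend continuously on $s$. They tend to $0$ as $s\to\infty$, because $P(w,s)/Q(s)\to w^d$. It suffices to show that they are non-increasing. Passing to the square-free part of $P$, we see that outside finitely many values of $s$ they are locally given by holomorphic functions $\zeta(s)$. If $\zeta'(s)>0$, then $(\zeta(s+\mathrm i\epsilon),s+\mathrm i\epsilon)$ contradicts stability for small $\epsilon>0$.
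\end{proof}

The last lemma is the interlacing argument of \cite{MSS}, in a form that allows different degrees.

\begin{lemma}\label{lem:round}
Let $F_\omega$, $\omega\in[0,1]^N$, be real-rooted polynomials that depend affinely on each $\omega_i$ and have positive leading coefficients at the vertices. If some $F_\omega$ is positive on $[0,\infty)$, then this is also true at some vertex.
\end{lemma}

\begin{proof}
Every $F_\omega$ is a convex combination of the polynomials at the vertices. So all of them are positive on $[s_1,\infty)$ for a common $s_1>0$. Move one coordinate of $\omega$ to $0$ or $1$, in a direction in which $F_\omega(0)$ does not decrease. Suppose that positivity on $[0,s_1]$ is lost. At the first such moment there is a zero in $(0,s_1)$. By Hurwitz's theorem, the polynomials shortly before this moment have a zero nearby. That zero is real, which is a contradiction. Repeating this for all coordinates proves the lemma.
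\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BS} M. Bitzer and I. Steinwart. Spectral representations of interpolation spaces of reproducing kernel Hilbert spaces. arXiv preprint, 2025.
\bibitem{Bow} M. Bownik. Selector form of Weaver's conjecture and frame sparsification. arXiv:2405.18235.
\bibitem{Cie} Z. Ciesielski. On the isomorphisms of the spaces $H_\alpha$ and $m$. \emph{Bull. Acad. Polon. Sci.} 8, 1960.
\bibitem{CKR} Z. Ciesielski, G. Kerkyacharian and B. Roynette. Quelques espaces fonctionnels associ\'es \`a des processus gaussiens. \emph{Studia Math.} 107, 1993.
\bibitem{DKU} M. Dolbeault, D. Krieg and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. \emph{Appl. Comput. Harmon. Anal.} 63, 2023.
\bibitem{DTU} D. D\~ung, V. Temlyakov and T. Ullrich. \emph{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.
\bibitem{FS} S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21, 2020.
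\bibitem{HRW} T. Hangelbroek, C. Rieger and G. B. Wright. Kernel approximation beyond the native space -- with applications to approximation on manifolds. arXiv:2606.28564.
\bibitem{KSW} T. Karvonen, G. Santin and T. Wenzel. General superconvergence for kernel-based approximation. arXiv:2505.11435.
\bibitem{RPC} Kernel interpolation with continuous randomly pivoted Cholesky. arXiv:2612.40473.
\bibitem{LO} N. Lev and J. Ortega-Cerd\`a. Equidistribution estimates for Fekete points on complex manifolds. \emph{J. Eur. Math. Soc.} 18, 2016.
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 2015.
\bibitem{MS} S. M\"uller and R. Schaback. A Newton basis for kernel spaces. \emph{J. Approx. Theory} 161, 2009.
\bibitem{NWW} F. J. Narcowich, J. D. Ward and H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. \emph{Constr. Approx.} 24, 2006.
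\bibitem{NOU} S. Nitzan, A. Olevskii and A. Ulanovskii. Exponential frames on unbounded sets. \emph{Proc. Amer. Math. Soc.} 144, 2016.
\bibitem{PBV} E. Pauwels, F. Bach and J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. arXiv:1805.07943.
\bibitem{RS} M. Ravichandran and N. Srivastava. Asymptotically optimal multi-paving. arXiv:1706.03737.
\bibitem{Sch} R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. \emph{Math. Comp.} 68, 1999.
\bibitem{SSO} F. Sch\"afer, T. J. Sullivan and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.} 19, 2021.
\bibitem{SZ} S. Smale and D.-X. Zhou. Estimating the approximation error in learning theory. \emph{Anal. Appl.} 1, 2003.
\bibitem{SS} I. Steinwart and C. Scovel. Mercer's theorem on general domains: On the interaction between measures, kernels, and RKHSs. \emph{Constr. Approx.} 35, 2012.
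\bibitem{Ver} R. Vershynin. Subsequences of frames. \emph{Studia Math.} 145, 2001.
\bibitem{Wag} D. G. Wagner. Multivariate stable polynomials: theory and applications. \emph{Bull. Amer. Math. Soc.} 48, 2011.
\bibitem{W1} T. Wenzel. Sharp inverse statements for kernel interpolation. arXiv:2306.14618.
\bibitem{W2} T. Wenzel. Sharp inverse statements for kernel approximation: Superconvergence and saturation. arXiv:2601.01808.
\end{thebibliography}

\end{document}
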